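\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\title{The minimal ruin probability of collaborating companies\\ with correlated Brownian endowments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Insurance companies with Brownian endowments exchange payments at bounded rates so as to avoid the ruin of any of them. For two companies with equal diffusion coefficients and symmetric drift bounds, Grandits and Klein proved that maximal support of the poorer company is optimal. The value function was known for the correlations $\rho=0$ and $\rho=1$. We compute it for all other correlations: it is an explicit contour integral for $|\rho|<1$ and an elementary series for $\rho=-1$. We also extend the optimality result to $n$ companies with equal diffusion coefficients, symmetric drift bounds and a common correlation $\rho<1$. For $n$ independent companies whose cash rates and bilateral transfer limits are proportional to their variances, we find the optimal strategy and a closed formula for the value. Finally, for two companies with different diffusion coefficients and $0<|\rho|<1$, always supporting the poorer company is strictly suboptimal.
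\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{l@{ : }p{10cm}}
{\itshape 2020 MSC} & Primary 93E20, 60J65, Secondary 91G05.\\
{\itshape Keywords} & Ruin probability, Push-bottom strategy, Rank-based diffusion, Brownian motion in a wedge, Sommerfeld integral.
\end{tabular}
\end{center}

\section*{Introduction}

Several insurance companies hold endowments that evolve as correlated Brownian motions with drift. They may move money among themselves at bounded rates, and they want to make it as likely as possible that no endowment ever reaches zero. A solution of this control problem has two parts: the best transfers, and the resulting survival probability, which is the value function.

For two companies with equal diffusion coefficients and a common lower bound on the drifts, Grandits and Klein \cite{GK} settled the first part. For every correlation $\rho$ it is optimal to give the poorer company the largest possible drift. This is the push-bottom strategy. They computed the value function for $\rho=1$, and they reduced the case $\rho=-1$ to a boundary crossing probability for which they knew no formula.

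Our main result completes the second part for their model. We compute the value function for all $\rho\in[-1,1)$ and all admissible drift bounds (Theorems \ref{th:value} and \ref{th:minus}). For $|\rho|<1$ it is a finite sum of exponentials with polynomial coefficients precisely when $\rho=-\cos(\pi/m)$ for an integer $m\ge2$. The formula also gives the exact decay of the ruin probability for large equal endowments, which changes at a critical correlation (Theorem \ref{th:eval}).

We improve the first part as well. The push-bottom strategy is optimal, even pathwise under a coupling, for any number of companies with equal diffusion coefficients, symmetric drift bounds and a common correlation $\rho<1$ (Theorem \ref{th:opt}). It is also optimal for $n$ independent companies with arbitrary diffusion coefficients, provided that cash rates and bilateral transfer limits are proportional to the variances. In that model we obtain the value function for every $n$ (Theorem \ref{th:n}). Correlation and different diffusion coefficients cannot be combined: for two such companies with $0<|\rho|<1$ the strategy is strictly suboptimal (Theorem \ref{th:no}). We do not identify the optimal strategy in this last case, and we have no formula for the value with three or more correlated companies.

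The problem goes back to McKean and Shepp \cite{MS}, who solved it for two independent companies with nonnegative drifts. Grandits \cite{G19} allowed a positive minimal drift. Ankirchner, Hesse and Klein \cite{AHK} found that for two independent companies the value depends only on ratios of drift to variance; the case $n=2$ of Theorem \ref{th:n} is essentially theirs. Different diffusion coefficients are studied by perturbative and topological methods in \cite{G20,G22}. Tang and Tsai \cite{TT} showed that pushing the lowest of many independent particles asymptotically maximizes the number of survivors, which is a different criterion.

Our tools have the following origins. The coupling is a multidimensional version of the comparison argument of Ikeda and Watanabe \cite{IW} used in \cite{GK}; related comparisons for ranked particles are in \cite{Sar}. The contour integral follows the method of Malyuzhinets \cite{Mal} for diffraction by an impedance wedge, and the elementary cases are analogous to Ursell's edge waves \cite{Urs}. Time reversal relates the two-company problem to stationary Brownian queues in tandem. We do not use this, but it makes the following results on stationary reflected Brownian motion close relatives of ours: the integral formula for the Laplace transform by Franceschi and Raschel \cite{FR}, the sums of exponentials of Dieker and Moriarty \cite{DM} (see \cite{FF} for absorption probabilities), and the compensation series for a degenerate model in \cite{FIKR}. The formula for $n$ companies is a Bethe ansatz. It is suggested by the link between ranked diffusions and the delta Bose gas \cite{LD}, whose half-line version was solved by Gaudin \cite{Gau}.

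\medskip
Section \ref{sec:model} sets up the model and Section \ref{sec:opt} determines the optimal strategy. The value function for two companies is computed in Section \ref{sec:rho} for $|\rho|<1$ and in Section \ref{sec:minus} for $\rho=-1$. Section \ref{sec:diff} treats different diffusion coefficients. Each result is stated after the argument that proves it.

\section{Model}\label{sec:model}

Let $n\ge2$ and $\rho\in[-\frac1{n-1},1)$. On a probability space with a filtration $(\cF_t)$ satisfying the usual conditions, let $W=(W^1,\dots,W^n)$ be an $(\cF_t)$-Brownian motion with $\langle W^i\rangle_t=t$ and $\langle W^i,W^j\rangle_t=\rho t$ for $i\ne j$. The endowments are
\[
X^i_t=x_i+W^i_t+\int_0^t u^i_s\,ds,\qquad x_i>0,\quad i=1,\dots,n.
\]
Fix numbers $g_1\ge\dots\ge g_n$. A control $u$ is admissible if it is progressively measurable and
\begin{equation}\label{constraint}
\sum_{i=1}^n u_s^i=g_1+\dots+g_n,\qquad \sum_{i\in I}u^i_s\le g_1+\dots+g_{|I|}\quad\text{for all } I\subset\{1,\dots,n\}.
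\end{equation}
Thus the total drift is fixed, and the drift of a group has a bound that depends only on its size. The ruin time and the value function are
\[
\tau=\inf\{t\ge0\colon \min_i X^i_t\le0\},\qquad V(x)=\sup_u\P[\tau=\infty].
\]
Since $V$ is symmetric, it suffices to find it on $D=\{x\colon 0\le x_1\le\dots\le x_n\}$. We put $V=0$ where a coordinate vanishes.

The choice $g=(\bar\mu+(n-1)\delta,-\delta,\dots,-\delta)$ means that the drifts add up to $\bar\mu$ and none is below $-\delta$. For $n=2$ this is the model of \cite{GK}. In Sections \ref{sec:rho} and \ref{sec:minus} we write $(x,y)$ for $(x_1,x_2)$ and assume
\begin{equation}\label{two}
n=2,\qquad g_1=\bar\mu+\delta,\qquad g_2=-\delta,\qquad \bar\mu>0,\qquad \bar\mu+2\delta>0.
\end{equation}
This covers all parameters allowed in \cite[Section 1]{GK}.

\section{The Optimal Strategy for $n$ Companies}\label{sec:opt}

Rank the companies from the poorest to the richest, breaking ties by index. The \emph{push-bottom strategy} gives drift $g_k$ to the company of rank $k$. This drift depends only on the projection of $X$ onto the hyperplane $\{\sum_i x_i=0\}$, and the projection of $W$ is a nondegenerate Brownian motion there. An equation with such noise and a bounded measurable drift has a unique strong solution \cite{Ver}. Hence the strategy is admissible.

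Now let $u$ be any admissible control. Let $i_t(k)$ be the company of rank $k$ at time $t$, and put
\[
R^k_t=X^{i_t(k)}_t,\qquad B^k_t=\sum_{j=1}^n\int_0^t \mathbf 1_{\{i_s(k)=j\}}\,dW^j_s .
\]
By L\'evy's characterization, $B$ has the law of $W$. Denote by $S_k(x)=\min_{|I|=k}\sum_{i\in I}x_i$ the sum of the $k$ smallest coordinates of $x$. Each difference $X^i-X^j$ has quadratic variation $2(1-\rho)t$, so ties occupy a Lebesgue null set of times. Repeated use of Tanaka's formula for the minimum of two semimartingales therefore gives
\[
S_k(X_t)=S_k(x)+\sum_{l\le k}\Big(\int_0^t u_s^{i_s(l)}ds+B^l_t\Big)-\Lambda^k_t,
\]
where $\Lambda^k$ is continuous, nondecreasing and starts at zero, and $\Lambda^0=\Lambda^n=0$. On a time interval where $R^k<R^{k+1}$ the minimizing set $I$ does not change, so $\Lambda^k$ is constant there. Taking differences,
\begin{equation}\label{ranked}
R^k_t=R^k_0+\int_0^t u_s^{i_s(k)}ds+B^k_t+\Lambda^{k-1}_t-\Lambda^k_t .
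\end{equation}
In other words, $R$ solves the Skorokhod problem with normal reflection in the convex cone $\{x_1\le\dots\le x_n\}$. For each continuous driving path starting in the cone, this problem has exactly one solution, and the solution depends continuously on the path \cite{Tan}.

Let $x^*\in(0,\infty)^n$ satisfy
\begin{equation}\label{major}
S_k(x)\le S_k(x^*)\quad\text{for } k<n,\qquad S_n(x)=S_n(x^*).
\end{equation}
Let $(R^*,\Lambda^*)$ solve the Skorokhod problem \eqref{ranked} with the same $B$, with $g_k$ in place of $u^{i_s(k)}_s$, and with the ranked vector $x^*$ as initial value. Equation \eqref{ranked} holds in particular for the push-bottom strategy. So, by uniqueness, $R^*$ has the law of the ranked push-bottom endowments started at $x^*$.

Put $\Delta^k_t=S_k(X_t)-S_k(R^*_t)$. Then $\Delta^0=\Delta^n=0$ and $\Delta^k_0\le0$. By \eqref{constraint}, the process $\Delta^k-\Lambda^{*k}$ is nonincreasing. Fix $\epsilon>0$ and suppose that there is a first time $T$ at which $\Delta^k_T=\epsilon k(n-k)$ for some $k\in\{1,\dots,n-1\}$. Then $T>0$ and $\Delta_T^l\le\epsilon l(n-l)$ for all $l$. Hence
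\[
(R^{k+1}_T-R^k_T)-(R^{*\,k+1}_T-R^{*k}_T)=\Delta^{k+1}_T-2\Delta^k_T+\Delta^{k-1}_T\le-2\epsilon .
\]
Thus $R^{*k}<R^{*\,k+1}$ near $T$. So $\Lambda^{*k}$ is constant and $\Delta^k$ is nonincreasing near $T$, which contradicts the choice of $T$. Letting $\epsilon\downarrow0$ gives $\Delta^k\le0$. Since ruin is determined by $S_1$, we have proved the following.

\begin{theo}\label{th:opt}
Let $n\ge2$ and $\rho\in[-\frac1{n-1},1)$, and let $x,x^*$ satisfy \eqref{major}. For every admissible control with initial endowments $x$ there is a process $R^*$, distributed as the ranked push-bottom endowments started at $x^*$, such that almost surely
\[
S_k(X_t)\le S_k(R^*_t)\qquad\text{for all } t\ge0 \text{ and } k=1,\dots,n.
\]
In particular, the push-bottom strategy maximizes $\P[\tau>t]$ for every $t$ and attains $V(x)$. Moreover, $V(x)\le V(x^*)$.
\end{theo}

To compute $V$ we need a characterization of it. First note that under every control
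\begin{equation}\label{escape}
\min_i X^i_m\to\infty\quad\text{almost surely on }\{\tau=\infty\},\text{ as the integer }m\to\infty .
\end{equation}
Indeed, the drifts are bounded, so on $\{\min_iX^i_m\le L\}$ the probability $\P[\tau<\infty\mid\cF_m]$ is at least a positive constant depending on $L$ but not on $m$. By L\'evy's zero-one law, this probability tends to zero on $\{\tau=\infty\}$.

Let $F$ be bounded and continuous on $D$, and $C^2$ in a neighbourhood of $D\cap\{x_1>0\}$. Writing subscripts for partial derivatives, suppose that on $D$
\begin{enumerate}[(a)]
\item $\frac12\sum_iF_{ii}+\rho\sum_{i<j}F_{ij}+\sum_ig_iF_i=0$ if $x_1>0$;
\item $F_k=F_{k+1}$ if $x_k=x_{k+1}$ and $x_1>0$;
\item $F=0$ if $x_1=0$, and $F\to1$ uniformly as $x_1\to\infty$.
\end{enumerate}
Apply It\^o's formula to \eqref{ranked} under the push-bottom strategy. The $dt$ terms vanish by (a) and the $d\Lambda^k$ terms by (b). So $F(R_{t\wedge\tau})$ is a bounded martingale. By (c) and \eqref{escape}, its expectation tends to $\P[\tau=\infty]$. With Theorem \ref{th:opt} this gives:

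\begin{lemma}\label{lem:ver}
A function $F$ with these properties equals $V$ on $D$.
\end{lemma}

\section{Imperfect Correlation: $|\rho|<1$}\label{sec:rho}

Throughout this section we assume \eqref{two}, $|\rho|<1$ and $0\le x\le y$.

\subsection{Deriving the Value Function}

Define $\alpha,\gamma\in(0,\frac\pi2)$, $b>0$ and $\nu>1$ by
\begin{equation}\label{param}
\cos2\alpha=-\rho,\qquad b\cos\gamma=\frac{\bar\mu}{2\sin\alpha},\qquad b\sin\gamma=\frac{\bar\mu+2\delta}{2\cos\alpha},\qquad \nu=\frac{\pi}{2\alpha}.
\end{equation}
Then $g_1=b\sin(\alpha+\gamma)$ and $g_2=b\sin(\alpha-\gamma)$. For $j=0,1,\dots$ put
\[
p_j=\gamma+(2j+1)\alpha,\qquad q_j=\pi-\gamma+(2j+1)\alpha .
\]
We use the coordinates
\begin{equation}\label{coord}
\xi=\frac{y-\rho x}{\sqrt{1-\rho^2}},\qquad (\xi,x)=(r\cos\psi,\,r\sin\psi).
\end{equation}
Here $y=r\sin(2\alpha-\psi)$, so $D$ becomes the wedge $0\le\psi\le\alpha$. On its side $\psi=\alpha$ we have $F_\psi=r\cos\alpha\,(F_x-F_y)$. In the variables $(\xi,x)$ the operator in (a) is $\frac12\Delta+b(\cos p_0,\sin p_0)\cdot\nabla$. Therefore
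\[
F=e^{-br\cos(\psi-p_0)}H
\]
satisfies (a) and (b) if and only if
\begin{equation}\label{helm}
\Delta H=b^2H,\qquad H_\psi=br\sin\gamma\;H\quad\text{for }\psi=\alpha .
\end{equation}

\paragraph{An auxiliary function.} Let
\begin{equation}\label{defM}
M(w)=\exp\int_0^\infty\Big(\ell(t)\cosh(wt)-\frac1{\alpha t^2}\Big)dt,\qquad
\ell(t)=\frac{\cosh((\frac\pi2-\gamma)t)}{t\cosh(\frac\pi2t)\sinh(\alpha t)} .
\end{equation}
We have $\ell(t)=1/(\alpha t^2)+O(1)$ at zero and $\ell(t)=O(e^{-p_0t})$ at infinity. So $M$ is even, holomorphic and free of zeros in $|\re w|<p_0$, and $M(\bar w)=\overline{M(w)}$. For real $z$ with $|z|<\gamma$,
\[
\log\frac{M(z+\alpha)}{M(z-\alpha)}=\int_0^\infty\frac{2\cosh((\frac\pi2-\gamma)t)\sinh(zt)}{t\cosh(\frac\pi2t)}\,dt=\log\frac{\sin\gamma+\sin z}{\sin\gamma-\sin z}.
\]
For the second equality, note that both sides vanish at $z=0$ and have derivative $1/\sin(\gamma+z)+1/\sin(\gamma-z)$. This uses $\int_0^\infty\cosh(at)/\cosh(\frac\pi2t)\,dt=1/\cos a$ for $|a|<\frac\pi2$. The resulting identity
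\begin{equation}\label{fe}
(\sin\gamma-\sin z)\,M(z+\alpha)=(\sin\gamma+\sin z)\,M(z-\alpha)
\end{equation}
extends $M$ to an even meromorphic function on $\mathbb C$. Explicitly, for $m\ge0$,
\begin{equation}\label{cont}
M(w)=M(w-2m\alpha)\prod_{j=0}^{m-1}\frac{\sin\gamma+\sin(w-(2j+1)\alpha)}{\sin\gamma-\sin(w-(2j+1)\alpha)} .
\end{equation}
For $\re w\ge0$ choose $m$ such that $\re w-2m\alpha\in(-\alpha,\alpha]$. We see that all poles are real. Those in $(0,\pi+\alpha]$ are the $p_j$ and $q_j$ in this interval. Such a pole is double if it occurs in both sequences, and simple otherwise. The smallest one is $p_0$, and \eqref{fe} gives
\begin{equation}\label{defA}
\Res_{p_0}M=-\frac2A,\qquad A:=\frac{\cot\gamma}{M(\gamma-\alpha)}>0 .
\end{equation}

We also need that
\begin{equation}\label{asyM}
M(w)\,e^{-i\nu w}\to1\quad\text{as }\im w\to+\infty,\text{ uniformly for bounded }\re w .
\end{equation}
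To prove this, write $w=s+iv$ with $|s|\le\alpha$. As functions of $t$, both $\ell(t)\cosh(st)-1/(\alpha t^2)$ and $\ell(t)\sinh(st)-se^{-t}/(\alpha t)$ range over compact subsets of $L^1(0,\infty)$. By the Riemann--Lebesgue lemma, uniformly in $s$,
\[
\log M(w)=\int_0^\infty\frac{\cos(vt)-1}{\alpha t^2}\,dt+i\int_0^\infty\frac{se^{-t}\sin(vt)}{\alpha t}\,dt+o(1)=-\nu v+i\nu s+o(1).
\]
Each factor of the product in \eqref{cont} tends to $-1=e^{2i\nu\alpha}$. So \eqref{asyM} extends to every vertical strip.

\paragraph{The candidate.} Let $\cC$ be the polygonal path from $-\pi+i\infty$ through $-\pi+i$ and $\pi+i$ to $\pi+i\infty$. Put
\[
E(w)=e^{b\xi\cos w}\sinh(bx\sin w)=\tfrac12\big(e^{br\cos(w-\psi)}-e^{br\cos(w+\psi)}\big),\qquad
H=\frac A{2\pi i}\int_\cC M(w)E(w)\,dw .
\]
Recall that $\re\cos(s+iv)=\cos s\cosh v$. Hence for $\xi>0$ the integrand decays doubly exponentially along $\cC$, and we may differentiate under the integral. It follows that $H$ is smooth for $\xi>0$, that $\Delta H=b^2H$, and that $H=0$ for $x=0$.

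Substitute $z=w\mp\psi$ in the two exponentials. Since $|\psi|<\frac\pi2$, the vertical sides can be moved back to $\re z=\pm\pi$ within the region $\cos(\re z)<0$. Thus
\begin{equation}\label{somm}
H=\frac A{4\pi i}\int_\cC e^{br\cos z}\big(M(z+\psi)-M(z-\psi)\big)dz .
\end{equation}
Differentiating in $\psi$ and integrating by parts, we obtain at $\psi=\alpha$
\[
H_\psi-br\sin\gamma\,H=\frac{Abr}{4\pi i}\int_\cC e^{br\cos z}\big((\sin z-\sin\gamma)M(z+\alpha)+(\sin z+\sin\gamma)M(z-\alpha)\big)dz .
\]
This vanishes by \eqref{fe}, so \eqref{helm} holds. It remains to study $F$ for small and for large $r$.

\paragraph{Small endowments.} Let $\epsilon=br/2\le1$. Translate $\cC$ upwards in \eqref{somm} and put $z=\zeta+i\log(1/\epsilon)$ with $\zeta\in\cC$. Then $br\cos z=e^{-i\zeta}+\epsilon^2e^{i\zeta}$. By \eqref{asyM}, dominated convergence and Hankel's formula for the Gamma function,
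\begin{equation}\label{vertex}
\lim_{r\downarrow0}\Big(\frac{br}2\Big)^{-\nu}H=\frac{A\sin\nu\psi}{2\pi}\int_\cC\exp\big(e^{-i\zeta}+i\nu\zeta\big)d\zeta=\frac{A\sin\nu\psi}{\Gamma(\nu+1)},
\end{equation}
uniformly in $\psi\in[0,\alpha]$. In particular $F$ is continuous at the origin, with value $0$.

\paragraph{Large endowments.} Let $L\in(\frac\pi2+\alpha,\pi]$ be a point where $ME$ has no pole. Move the vertical sides of $\cC$ to $\re w=\pm L$. The path is then equivalent to the ray from $-L+i\infty$ to $-L$, an arc from $-L$ to $L$ above the real axis, and the ray from $L$ to $L+i\infty$. The form $M(w)E(w)\,dw$ is invariant under $w\mapsto-w$. Hence the two rays combine to a full vertical line, and the arc gives half of a clockwise loop. We obtain
\begin{equation}\label{res}
H=-A\sum_{0<p<L}\Res_p(ME)+\frac A{2\pi}\int_\R M(L+it)E(L+it)\,dt .
\end{equation}
Fix $L<\pi$ that is not a pole of $M$. By \eqref{defA}, the pole $p_0$ contributes $2E(p_0)$ to $H$, and so $1-e^{-2g_1x}$ to $F$. Every other pole $p$ contributes $O((1+r)e^{br\cos(p-\psi)})$ to $H$, because $\cos(p+\psi)\le\cos(p-\psi)$. The integral is $O(e^{br\cos(L-\psi)})$, by \eqref{asyM} and $\cos(L-\psi)<0$. For fixed $p\in(p_0,\pi)$ we have $\cos(p-\psi)<\cos(p_0-\psi)$ on the compact interval $0\le\psi\le\alpha$. So for some $\eta>0$,
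\[
F=1-e^{-2g_1x}+O(e^{-\eta r})\qquad\text{uniformly on }D .
\]
Thus $F$ is bounded and satisfies (c). Lemma \ref{lem:ver} now yields our main result.

\begin{theo}\label{th:value}
Assume \eqref{two} and $|\rho|<1$. Let $\alpha,\gamma,b$ and $\xi$ be given by \eqref{param} and \eqref{coord}, and $M$ by \eqref{defM} and \eqref{cont}. For $0<x\le y$,
\[
V(x,y)=V(y,x)=\frac{\cot\gamma}{M(\gamma-\alpha)}\;\frac{e^{-b\xi\cos(\alpha+\gamma)-(\bar\mu+\delta)x}}{2\pi i}\int_\cC M(w)\,e^{b\xi\cos w}\sinh(bx\sin w)\,dw .
\]
\end{theo}

\subsection{Evaluating the Integral}

\paragraph{A real form.} We claim that
\begin{equation}\label{refl}
4M(w)M(w+\pi)\cos\big(\nu(w+\gamma)\big)\cos\big(\nu(w+\pi-\gamma)\big)=1 .
\end{equation}
The left side has period $2\alpha$ by \eqref{fe}. In the strip $-\alpha<\re w\le\alpha$ the zeros of the cosines cancel the poles of $M(w+\pi)$, so the left side is entire. It tends to $1$ as $\im w\to\pm\infty$, by \eqref{asyM} and conjugation. Liouville's theorem gives \eqref{refl}. Taking $w=it$ with $t>0$, we find $\im M(\pi+it)=\frac12\sin(\nu\pi)K(t)$, where
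\[
K(t)=\frac{\sinh2\nu t}{M(it)\,\big(\cosh2\nu t+\cos2\nu\gamma\big)\big(\cosh2\nu t+\cos(2\nu(\pi-\gamma))\big)} .
\]

Suppose that $M$ has no double pole in $(0,\pi]$. Since $E(\pi)=0$, we may take $L=\pi$ in \eqref{res}. On that line $E(\pi+it)=-ie^{-b\xi\cosh t}\sin(bx\sinh t)$. For the poles below $\pi$, \eqref{fe} and \eqref{defA} give
\[
-A\Res_{p_j}M=2\beta_j(\gamma),\qquad -A\Res_{q_j}M=-2\Theta\,\beta_j(\pi-\gamma),
\]
where
\[
\beta_j(\theta)=(-1)^j\prod_{l=1}^j\frac{\tan(\theta+l\alpha)}{\tan(l\alpha)},\qquad \Theta=\frac{M(\pi-p_0)}{M(\gamma-\alpha)} .
\]
This proves part (i) of Theorem \ref{th:eval} below.

\paragraph{Elementary cases.} Let $\nu$ be an integer and put $\Pi(w)=\prod_{j=0}^{\nu-1}2(\cos w-\cos p_j)$. Write each factor as a product of two sines. The following quotient then telescopes, and $\nu\alpha=\frac\pi2$ gives
\[
\frac{\Pi(z-\alpha)}{\Pi(z+\alpha)}=\frac{\tan\frac{\gamma+z}2}{\tan\frac{\gamma-z}2}=\frac{\sin\gamma+\sin z}{\sin\gamma-\sin z}.
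\]
So $M\Pi$ is $2\alpha$-periodic and entire, and it tends to $1$ as $\im w\to\pm\infty$. Hence $M=1/\Pi$. The vertical sides of $\cC$ now cancel, and the substitution $s=\cos w$ gives
\begin{equation}\label{elem}
H=\frac{2^{-\nu}A}{2\pi i}\oint\frac{e^{b\xi s}}{\prod_{j=0}^{\nu-1}(s-\cos p_j)}\,\frac{\sinh(bx\sqrt{1-s^2})}{\sqrt{1-s^2}}\,ds .
\end{equation}
The path runs counterclockwise around $[-1,1]$, and the last fraction is entire in $s$. By the residue theorem, $V$ is an \emph{exponential polynomial} on $D$, that is, a finite sum of polynomials times exponentials of linear forms. Conversely, if $V$ is an exponential polynomial on $D$, then $V(x,x)$ vanishes to an integer order at $x=0$. By \eqref{vertex} this order is $\nu$. This proves (ii).

\paragraph{Large equal endowments.} For $x=y$ we have $\psi=\alpha$ and $r=x/\sin\alpha$. By \eqref{fe}, the difference in \eqref{somm} is the odd function
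\[
Q(z)=M(z+\alpha)-M(z-\alpha)=\frac{2\sin z}{\sin\gamma-\sin z}\,M(z-\alpha).
\]
Choose $L\in(\pi-\gamma,\pi)$ that is not a pole of $Q$. The argument for \eqref{res} gives
\[
V(x,x)=-\frac A2\sum_{0<p<L}\Res_{z=p}\Big(Q(z)e^{br(\cos z-\cos\gamma)}\Big)+O\big(e^{br(\cos L-\cos\gamma)}\big).
\]
The first pole is $\gamma$, and it contributes $1$. The second is $\min\{\gamma+2\alpha,\pi-\gamma\}$. At these two points the exponent equals $-2g_1x$ and $-2\bar\mu x/(1+\rho)$, respectively. Put $\rho_c=-\delta/(\bar\mu+\delta)$, so that $b\cos p_0=g_1(\rho_c-\rho)/\sin2\alpha$. There are three cases.
\begin{itemize}
\item If $\rho<\rho_c$, then $p_0<\frac\pi2$ and the second pole is $\gamma+2\alpha$. The residue of $\frac A2Q$ there is $1+\tan p_0\cot\alpha=1+(1-\rho)/(\rho_c-\rho)$.
\item If $\rho>\rho_c$, the second pole is $\pi-\gamma$, and the residue of $\frac A2Q$ there is $\Theta>0$.
\item If $\rho=\rho_c$, the two points coincide and $\frac A2Q(z)\sim-2\tan\gamma\,(z-\pi+\gamma)^{-2}$. Here $\gamma=\frac\pi2-\alpha$ and $b=g_1$, so the leading prefactor is $2br\tan\gamma\sin\gamma=2g_1x\cot^2\alpha$.
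\end{itemize}
This proves (iii).

\begin{theo}\label{th:eval}
Assume \eqref{two}, $|\rho|<1$ and $0<x\le y$.
\begin{enumerate}[(i)]
\item If no point of $(0,\pi]$ belongs to both sequences $(p_j)$ and $(q_j)$, then
\begin{align*}
V(x,y)=e^{-b\xi\cos p_0-(\bar\mu+\delta)x}\Big[&\sum_{p_j<\pi}2\beta_j(\gamma)E(p_j)-\sum_{q_j<\pi}2\Theta\beta_j(\pi-\gamma)E(q_j)\\
&+\frac{A\sin\nu\pi}{2\pi}\int_0^\infty e^{-b\xi\cosh t}\sin(bx\sinh t)K(t)\,dt\Big].
\end{align*}
\item $V$ is an exponential polynomial on $D$ if and only if $\rho=-\cos(\pi/m)$ for an integer $m\ge2$. In that case $\nu=m$ and $V=e^{-b\xi\cos p_0-(\bar\mu+\delta)x}H$ with $H$ from \eqref{elem}.
\item Let $\rho_c=-\delta/(\bar\mu+\delta)$. As $x\to\infty$,
\[
1-V(x,x)\sim\begin{cases}
\big(1+\frac{1-\rho}{\rho_c-\rho}\big)\,e^{-2(\bar\mu+\delta)x},&\rho<\rho_c,\\[3pt]
2(\bar\mu+\delta)\frac{1-\rho}{1+\rho}\;x\,e^{-2(\bar\mu+\delta)x},&\rho=\rho_c,\\[3pt]
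\Theta\,e^{-2\bar\mu x/(1+\rho)},&\rho>\rho_c.
\end{cases}
\]
\end{enumerate}
\end{theo}

\begin{remark}
Let $\bar\mu=1$ and $\delta=0$. For $\rho=0$, part (ii) returns the formula $1-e^{-2x}-2xe^{-x-y}$ of \cite{MS}. For $\rho=-\frac12$ it gives
\[
V(x,y)=\big(1-e^{-2x}\big)\big(1-3e^{-(2x+4y)/3}\big)+4xe^{-2x-2y},\qquad x\le y .
\]
\end{remark}

\begin{remark}
A merged company with endowment $X^1+X^2$, started at $2x$, has ruin probability $e^{-2\bar\mu x/(1+\rho)}$. So for $\rho>\rho_c$ bounded transfers are as good as a merger, up to a constant factor. For $\rho<\rho_c$ the exponent is that of a single company with full support.
\end{remark}

\section{Perfectly Negative Correlation: $\rho=-1$}\label{sec:minus}

Assume \eqref{two} and $\rho=-1$. Put $s=x+y$, $d=y-x$ and $\lambda=(\bar\mu+2\delta)/\bar\mu>0$. Conditions (a) and (b) become
\[
2F_{dd}+\bar\mu F_s-\lambda\bar\mu F_d=0,\qquad F_d=0\quad\text{for }d=0 .
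\]
The differential equation is solved by each of the functions
\[
e_j^-=\exp\big(-\tfrac{\bar\mu}2\,j\,((j+\lambda)s+d)\big),\qquad e_j^+=\exp\big(-\tfrac{\bar\mu}2(j+\lambda)(js-d)\big).
\]
They satisfy $e^+_{j+1}=e^-_j\,e^{-\bar\mu(2j+1+\lambda)x}$, and $e_j^+=e_j^-$ for $d=0$. As in the compensation method (cf.\ \cite{FIKR}), we combine them so that the two boundary conditions are corrected in turn. With $a_j=(-1)^j\binom{j+\lambda}j$, let
\[
F=\sum_{j\ge0}a_j\big(e_j^--e_{j+1}^+\big)=1+\sum_{j\ge1}\big(a_je_j^--a_{j-1}e_j^+\big).
\]
The $a_j$ grow polynomially, so the series converges with all its derivatives, locally uniformly in $s>0$. This gives (a). The second form gives (b), since $ja_j+(j+\lambda)a_{j-1}=0$. The first form shows that $F=0$ for $x=0$, and that on $D\setminus\{0\}$
\[
\big|F-1+e^{-2g_1x}\big|\le\sum_{j\ge1}|a_j|\,e^{-\bar\mu j^2s/2}.
\]
So on $D\cap\{s\ge s_0\}$, for any $s_0>0$, the function $F$ is bounded and satisfies (c). The total endowment equals $x+y+\bar\mu t$, hence the ranked process stays in such a set until ruin. The proof of Lemma \ref{lem:ver} therefore applies and gives $F=V$.

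\begin{theo}\label{th:minus}
Assume \eqref{two} and $\rho=-1$, and let $\lambda=1+2\delta/\bar\mu$. For all $x,y>0$,
\[
V(x,y)=\sum_{j=0}^\infty(-1)^j\binom{j+\lambda}{j}\,e^{-\frac{\bar\mu}2j\left((j+\lambda)(x+y)+|y-x|\right)}\Big(1-e^{-\bar\mu(2j+1+\lambda)\min\{x,y\}}\Big).
\]
\end{theo}

\begin{remark}
This answers the question left open in \cite[Section 4]{GK}. Under the push-bottom strategy, $\frac12(R^2-R^1)$ is a reflected Brownian motion with drift $-(\frac{\bar\mu}2+\delta)$. Ruin occurs when it meets the line $\frac12(x+y+\bar\mu t)$. Consequently, a reflected Brownian motion with drift $-\theta<0$, started at $z\in[0,h)$, never meets the line $h+ct$, $c>0$, with probability
\[
\sum_{j=0}^\infty(-1)^j\binom{j+\theta/c}{j}\,e^{-2j((cj+\theta)h+cz)}\Big(1-e^{-2((2j+1)c+\theta)(h-z)}\Big).
\]
As $\theta\downarrow0$ this becomes Doob's formula for the driftless case; see \cite{SY}.
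\end{remark}

\section{Different Diffusion Coefficients}\label{sec:diff}

\subsection{Independent Companies with Bilateral Transfers}

Let $\rho=0$ and $\mu,\kappa,\sigma_1,\dots,\sigma_n>0$. We consider
\begin{equation}\label{bil}
X^i_t=x_i+\mu\sigma_i^2t+\sigma_iW^i_t+\sum_{j\ne i}\int_0^tc_s^{ij}\,ds,\qquad c^{ij}=-c^{ji}\le\kappa\sigma_i^2 .
\end{equation}
The progressively measurable process $c^{ij}$ is the rate at which company $j$ pays company $i$. The push-bottom strategy sets $c^{ij}=\kappa\sigma_i^2$ whenever $i$ has a lower rank than $j$. It is admissible by \cite{Ver}.

Let $V$ be the value function of Section \ref{sec:model} for $\rho=0$ and $g_k=\mu+\kappa(n+1-2k)$. We first compute $V$. Then we show that it is also the value function of \eqref{bil}, whatever the $\sigma_i$ are.

Put $a=\mu/\kappa$ and suppose for now that $a\notin\{1,\dots,n-1\}$. For $\varepsilon\in\{-1,1\}^n$, let $P_i$ and $N_i$ be the numbers of indices $j>i$ with $\varepsilon_j=1$ and $\varepsilon_j=-1$, respectively. Define
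\begin{equation}\label{bethe}
F(x)=\sum_{\varepsilon\in\{-1,1\}^n}\ \prod_{i=1}^n\frac{\varepsilon_i\,(a+n-i)}{a+P_i-N_i}\,e^{-\theta_ix_i},\qquad
\theta_i=\begin{cases}2\kappa N_i,&\varepsilon_i=1,\\ 2\mu+2\kappa P_i,&\varepsilon_i=-1.\end{cases}
\end{equation}
Counting pairs of opposite signs gives $\sum_{j>i}\theta_j=2N_i(\mu+\kappa P_i)$. Hence
\[
\tfrac12\theta_i^2-\mu\theta_i-\kappa\sum_{j>i}(\theta_i-\theta_j)=\tfrac12(\theta_i-2\kappa N_i)(\theta_i-2\mu-2\kappa P_i)=0 .
\]
So $F$ solves the $n$ separate equations
\begin{equation}\label{system}
\tfrac12F_{ii}+\mu F_i+\kappa\sum_{j>i}(F_i-F_j)=0,\qquad i=1,\dots,n.
\end{equation}
Their sum is (a).

To check (b), let $x_k=x_{k+1}$. A term with $\varepsilon_k=\varepsilon_{k+1}$ has $\theta_k=\theta_{k+1}$ and does not contribute to $F_k-F_{k+1}$. Pair the other terms by exchanging $\varepsilon_k$ and $\varepsilon_{k+1}$. The exchange preserves $\theta_k+\theta_{k+1}$, all other $\theta_i$, and all denominators except the $k$th. Put $h=a+P_{k+1}-N_{k+1}$. For $(\varepsilon_k,\varepsilon_{k+1})=(-1,1)$, the $k$th denominator is $h+1$ and $\theta_k-\theta_{k+1}=2\kappa(h+1)$. For $(1,-1)$, it is $h-1$ and $\theta_k-\theta_{k+1}=-2\kappa(h-1)$. So the two contributions cancel.

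For $x_1=0$, terms that differ only in $\varepsilon_1$ cancel. The term with $\varepsilon=(1,\dots,1)$ equals $1$. In every other term the $\theta_i$ are nonnegative with a positive sum. Thus $F$ is bounded on $D$ and satisfies (c), and Lemma \ref{lem:ver} gives $F=V$ on $D$.

Now fix $\kappa$ and expand $F$ in a Laurent series in $a$ around a point of $\{1,\dots,n-1\}$. The coefficients are entire in $x$. Those of the negative powers vanish on $D$, since $0\le V\le1$, and so they vanish identically. Hence $F$ extends analytically to this value of $a$, and \eqref{system} and (b) persist. Raising $\mu$ adds the same increasing linear function to all endowments, so $V$ is nondecreasing in $\mu$. Approaching from both sides, we see that $F=V$ and (c) persist as well.

By (b), the symmetric function $V$ is $C^1$ on $(0,\infty)^n$. It is piecewise analytic, with locally bounded second derivatives. If $x_i<x_j$, moving a small amount from $x_j$ to $x_i$ lowers none of the $S_k$. So Theorem \ref{th:opt} gives $V_i\ge V_j$ there. Off the ties, \eqref{system} can therefore be written as
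\[
\tfrac12V_{ii}+\mu V_i+\kappa\sum_j(V_i-V_j)^+=0,\qquad i=1,\dots,n .
\]
Multiply by $\sigma_i^2$ and sum over $i$. By the It\^o--Krylov formula for Sobolev functions of nondegenerate It\^o processes \cite[Section 2.10]{Kry}, the drift of $V(X_t)$ in the model \eqref{bil} is
\[
\sum_{i<j}c^{ij}(V_i-V_j)-\kappa\sum_{i,j}\sigma_i^2(V_i-V_j)^+\le0,
\]
with equality under the push-bottom strategy. So $V(X_{t\wedge\tau})$ is a bounded supermartingale, and a martingale for that strategy. The proof of \eqref{escape} applies to \eqref{bil}, so $\E[V(X_{m\wedge\tau})]\to\P[\tau=\infty]$ under every control. This proves the next result.

\begin{theo}\label{th:n}
Let $n\ge2$ and $\rho=0$. In the model \eqref{bil} the push-bottom strategy maximizes the probability that all companies survive. The value function is symmetric and does not depend on $\sigma_1,\dots,\sigma_n$. For $0<x_1\le\dots\le x_n$ it is given by \eqref{bethe}, understood as a limit in $\mu$ if $\mu/\kappa\in\{1,\dots,n-1\}$.
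\end{theo}

\subsection{Two Correlated Companies}

Finally let $n=2$, $|\rho|<1$, $\mu_1,\mu_2,\sigma_1,\sigma_2>0$ and $\sigma_1\ne\sigma_2$. Consider
\begin{equation}\label{corr}
X^1_t=x+\mu_1t+\sigma_1W^1_t+\int_0^tc_s\,ds,\qquad X^2_t=y+\mu_2t+\sigma_2W^2_t-\int_0^tc_s\,ds,
\end{equation}
where $c_s\in[c_-,c_+]$ for given $c_-<0<c_+$. The push-bottom strategy uses $c_+$ if $X^1\le X^2$ and $c_-$ otherwise. Let $J(x,y)$ be its survival probability.

The controlled process has a constant nondegenerate covariance and a bounded measurable drift. By the Krylov--Safonov estimate, $J$ is continuous. On each disc, by the It\^o--Krylov formula, it agrees with the strong solution of the Dirichlet problem for the generator \cite[Chapter 9]{GT}. So $J$ lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$, is $C^1$, and is annihilated almost everywhere by the generator. By Harnack's inequality, either $J\equiv0$ or $J>0$ in the open quadrant. In the first case the control $c=0$ is strictly better, so assume $J>0$.

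For $\epsilon\in(0,1]$ put $J^\epsilon(x,y)=J(\epsilon x,\epsilon y)/J(\epsilon,\epsilon)$. This function solves the same equation, with the drift multiplied by $\epsilon$. Adding the same amount to both endowments does not change the transfers, so $J^\epsilon(x,y)\le J^\epsilon(x+1,y+1)$. By the interior Harnack inequality, the $J^\epsilon$ are therefore uniformly bounded on bounded subsets of the quadrant. They also tend to zero at the boundary, uniformly in $\epsilon$ and on bounded sets. Indeed, with a bounded drift, a process started near the boundary has a uniformly small probability of travelling a unit distance before ruin.

By the interior $W^{2,p}$ estimates, $J^\epsilon$ converges in $C^1_{\rm loc}$ along a sequence $\epsilon\downarrow0$. The limit $h$ is nonnegative, solves the equation without drift, vanishes continuously on the boundary, and has $h(1,1)=1$. With $\alpha$ and $\nu$ from \eqref{param}, write
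\[
x=\sigma_1r\sin\psi,\qquad y=\sigma_2r\sin(2\alpha-\psi),\qquad z=re^{i\psi}.
\]
Then $h$ is harmonic in the wedge $0<\psi<2\alpha$. Mapping the wedge onto a half-plane shows that $h$ is a positive multiple of $\im z^\nu$. We have $x+y=\im((\sigma_1-\sigma_2e^{-2i\alpha})z)$. So $h_x=h_y$ at a point exactly when $z^{\nu-1}$ is a real multiple of $\sigma_1-\sigma_2e^{-2i\alpha}$. Since $2\alpha(\nu-1)=\pi-2\alpha$, this means
\begin{equation}\label{ray}
\sigma_1\sin\big((\nu-1)\psi\big)=\sigma_2\sin\big((\nu-1)(2\alpha-\psi)\big).
\end{equation}

On the diagonal we have $\sigma_1\sin\psi=\sigma_2\sin(2\alpha-\psi)$, and so $\psi\ne\alpha$. If \eqref{ray} held there, the function $t\mapsto\sin((\nu-1)t)/\sin t$ would take the same value at $\psi$ and at $2\alpha-\psi$. Now let $\rho\ne0$, that is, $\nu\ne2$. Since $t\cot t$ is strictly decreasing on $(0,\pi)$, the logarithmic derivative of this function has no zero in $(0,2\alpha)$. Thus \eqref{ray} fails on the diagonal. Hence $J_x\ne J_y$ at some point $(\epsilon,\epsilon)$.

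By continuity there is a disc $U$ in the open quadrant on which either $x<y$ and $J_x<J_y$, or $x>y$ and $J_x>J_y$. Modify the push-bottom strategy by using the opposite extreme rate on $U$. The new feedback control is admissible by \cite{Ver}. Under it, the It\^o--Krylov formula gives
\[
\P[\tau>t]\ge\E[J(X_{t\wedge\tau})]=J(x,y)+(c_+-c_-)\,\E\int_0^{t\wedge\tau}\big(\mathbf 1_U|J_x-J_y|\big)(X_s)\,ds .
\]
By Girsanov's theorem, $X$ enters $U$ before ruin with positive probability. Letting $t\to\infty$ gives $\P[\tau=\infty]>J(x,y)$.

\begin{theo}\label{th:no}
In the model \eqref{corr}, let $\sigma_1\ne\sigma_2$ and $0<|\rho|<1$. Then the push-bottom strategy is strictly suboptimal for all initial endowments $x,y>0$.
\end{theo}

\begin{remark}
Consider \eqref{bil} for $n=2$, but with a correlation $\rho\in(-1,1)$. By Theorems \ref{th:opt} (after scaling), \ref{th:n} and \ref{th:no}, the push-bottom strategy is optimal if and only if $\sigma_1=\sigma_2$ or $\rho=0$.
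\end{remark}

\begin{remark}
For $\rho=1$, the optimal rule in \cite[Section 3.2]{GK} compares $X^1/\sigma_1$ with $X^2/\sigma_2$. The argument above applies to this rule, with the direction $(\sigma_1,\sigma_2)$ in place of $(1,1)$. Its switching ray is $\psi=\alpha$, where \eqref{ray} fails. So in the model \eqref{corr} with $\sigma_1\neq\sigma_2$, this rule is strictly suboptimal for every $|\rho|<1$.
\end{remark}

\end{document}
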